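# Worst-Case Logarithmic Utility of Rank-Based Contention in Underlay D2D Networks with Independent Heterogeneous Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the channel-aware distributed scheduler (CADS) of Sarikaya, Inaltekin, Alpcan and Evans, each device-to-device (D2D) pair chooses a contention mini-slot from the rank of its weight within its own distribution. The winner need not have the largest weight, and the resulting loss was left as an unspecified parameter. We determine its worst-case effect on utility. Channels are independent across the $N$ pairs and i.i.d. over time, with arbitrary, locally known laws of finite second moment. Efficiency is the geometric mean of one plus the throughputs, relative to the centralized optimum, for a large flow control parameter and without contention overhead. With $M\ge N$ mini-slots, the uniform mapping of CADS has worst-case efficiency $(e+o(1))(\log N)/N$. The cause is that it ranks a weight only among positive weights. When this conditioning is removed, we obtain the exact worst-case efficiency for every $N$, every $M$ and every set of common rank thresholds. For ideal contention, its infimum over $N$ is
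$$\kappa=\frac{e^{1/4+\gamma_{\mathrm E}/2}}{\sqrt{2\pi}}=0.6836\ldots,$$
where $\gamma_{\mathrm E}$ is Euler's constant. Explicit thresholds retain at least $(1-4/(M+1))\kappa$. Splitting the interference budget equally removes all shared queue information and changes the constant to exactly $\kappa e^{-1/e}$. Without an interference constraint, we also find the sharp worst-case distance of classical CDF scheduling from the boundary of the stability region.

## I. Introduction

An underlay D2D network shares spectrum with a cellular access point (AP). Its scheduler has to exploit fading, treat the pairs fairly and limit the interference at the AP. Sarikaya, Inaltekin, Alpcan and Evans [1] (see also [2]) meet these requirements by flow control and max-weight scheduling. The weight of a pair rewards its backlog and rate, and charges it for interference.

Their distributed scheduler, CADS with uniform mapping, does not compare these weights. Each pair compares its weight with its own distribution, and contends early when the weight is unusually large. The guarantee in [1, Theorem 3] therefore contains a parameter $\beta$ for the loss from selecting the wrong pair. That parameter is not bounded there. The analysis assumes identically distributed channels, and heterogeneous channels are examined by simulation.

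We ask: *how much utility can be lost by contending with ranks when the pairs have different fading laws?*

A bound on $\beta$ in each slot gives little information. If rates are constant and one queue is much longer than the others, rank contention collects only about $1/N$ of the maximum weight. We instead give each pair its own loss factor and bound the product of these factors. For the utility $\log(1+x)$ used in the experiments of [1], this yields sharp answers.

The following results assume the independent block fading model of Section III.

**(a)** With $M\ge N$ mini-slots, uniform mapping has worst-case efficiency $(e+o(1))(\log N)/N$. Its efficiency can also vanish under Rayleigh fading with linear rates, when some pairs cause no interference.

**(b)** We modify the mapping so that a weight is ranked among all its possible values. This needs no further information. We find the exact worst-case efficiency for every choice of common thresholds.

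**(c)** For ideal contention, this efficiency is at least $\kappa=0.6836\ldots$ and tends to $\kappa$ as $N\to\infty$. No fixed rule based on the ranks and signs of the weights does better. Using $M$ mini-slots costs at most a fraction $4/(M+1)$, for every $N$.

**(d)** CADS needs a shared interference queue. Replacing it by private queues with equal budgets costs at most a factor $e^{-1/e}$ in the worst-case efficiency. This is asymptotically exact for ideal contention.

**(e)** Without an interference constraint, no policy improves every rate of the classical CDF scheduler by more than a factor $c^*\approx1.283$. This constant is sharp over all $N$.

## II. Related Works

Serving the user whose channel is best relative to its own distribution is known as CDF, score-based or maximum quantile scheduling. It goes back to Park et al. [3] and Bonald [4]. Our modified mapping applies their idea to the weights of [1]. Patil and de Veciana [5] bound the penalty for estimating the distributions. Jin, Jung and Leung [6] analyze throughput for prescribed channel access ratios. Nguyen and Rao [7] apply CDF scheduling to D2D systems and prove max-min optimality for an index defined through ranks.

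In fair division, Bai and Gölz [8] show by example that the highest-percentile rule is not Pareto optimal. Lin et al. [9] give a mechanism with an equilibrium in which each agent receives a fraction $1-1/e$ of an individual benchmark, namely the value of her best rounds up to her fair share. Our benchmark is the joint utility optimum, where both time shares and interference shares are optimized. We are not aware of earlier sharp bounds for rank scheduling against this benchmark, even without interference.

Shah, Mehta and Yim [10] find the timer mapping that maximizes the probability of selecting the best of several i.i.d. metrics. Their concern is the loss from collisions and idle slots. The loss studied here remains when those losses vanish. Guarantees for schedulers that attain a fixed fraction of the maximum weight are developed in [11], [12].

Our proofs use the drift-plus-penalty method [11], the elementary direction of Border's feasibility condition [13], and the summation by parts familiar from majorization theory [14]. The factor $e^{1/e}$ also appears in approximation results for Nash social welfare [15].

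## III. System Model, Mini-Slot Mappings and Efficiency

### A. System Model

There are $N\ge2$ pairs, and at most one can transmit in a slot. If pair $i$ transmits in slot $t$, it obtains rate $R_i(t)\ge0$ and causes interference $G_i(t)\ge0$ at the AP. The vectors $(R_i(t),G_i(t))$ are independent across pairs, i.i.d. over time, and have finite second moments. Their laws are otherwise arbitrary. Each pair knows its own law and its current state. A peak interference limit can be included by setting $R_i=0$ whenever $G_i$ exceeds the limit.

A *centralized policy* chooses indicators $I_i\in\{0,1\}$ with $\sum_iI_i\le1$, using all current channel states and independent randomization. Given an average interference budget $\gamma>0$, the stability region $\Lambda$ consists of the vectors $x\ge0$ for which some centralized policy satisfies
$$x_i\le\mathbb E[I_iR_i]\quad\text{for all }i,\qquad\sum_i\mathbb E[I_iG_i]\le\gamma .$$
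Logarithms are natural. We put $U(x)=\log(1+x)$ and $U^*=\sup_{x\in\Lambda}\sum_iU(x_i)$.

### B. Dynamic Control

We keep the flow control and queues of [1]. Fix $V>0$ and a positive $A_{\max}\ge\max_i\mathbb E R_i$. Let $J_i(t)$ indicate that the distributed scheduler selects pair $i$. All queues start empty, and
$$A_i(t)=\arg\max_{0\le x\le A_{\max}}\{VU(x)-Q_i(t)x\},\tag{1}$$
$$Q_i(t+1)=[Q_i(t)-J_i(t)R_i(t)]^++A_i(t),\qquad Z(t+1)=\Big[Z(t)-\gamma+\sum_iJ_i(t)G_i(t)\Big]^+ .$$
The weight of pair $i$ is $W_i=Q_iR_i-ZG_i$.

We also consider *local budgets*, where $Z$ is replaced by private queues:
$$Z_i(t+1)=[Z_i(t)-\gamma/N+J_i(t)G_i(t)]^+,\qquad W_i=Q_iR_i-Z_iG_i .$$
The shared queue is used unless local budgets are mentioned.

Let $\bar x_i(T)=T^{-1}\sum_{t<T}\mathbb E A_i(t)$. By (1), $A_i(t)=0$ exactly when $Q_i(t)\ge V$. Hence $Q_i(t)\le V+A_{\max}$, the data queues are stable, and
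$$\bar x_i(T)\le\frac1T\sum_{t<T}\mathbb E[J_i(t)R_i(t)]+\frac{V+A_{\max}}T .\tag{2}$$
The same observation gives
$$Q_i(t+1)=0\ \Longrightarrow\ R_i(t)\ge V .\tag{3}$$

### C. Ranks and Mappings

Condition on the current queues. Let $W_i'$ be an independent copy of $W_i$, and let $\zeta_i$ be a private uniform variable on $[0,1]$. The *rank* of pair $i$ is
$$\xi_i=\mathbb P(W_i'>W_i\mid W_i)+\zeta_i\,\mathbb P(W_i'=W_i\mid W_i).$$
Small ranks are good. This is the randomized probability integral transform, so the ranks are independent and uniform on $[0,1]$. For every $w$, up to a null set,
$$\{W_i>w\}=\{\xi_i\le\mathbb P(W_i>w)\}.\tag{4}$$
Indeed, the first event is contained in the second and has the same probability. Write $p_i=\mathbb P(W_i>0)$.

In CADS, a pair with $W_i\le0$ abstains. Every other pair chooses at most one of $M$ mini-slots. A pair transmits if it is alone in the earliest chosen mini-slot. Otherwise the slot stays idle.

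**Definition 1.** Under the *uniform mapping* of [1], a pair with $W_i>0$ chooses mini-slot $\lceil M\xi_i/p_i\rceil$.

A *rank mapping* is specified by thresholds $0=u_0<u_1<\dots<u_M\le1$ with $u_1<1$. A pair with $W_i>0$ chooses mini-slot $m$ if $u_{m-1}<\xi_i\le u_m$, and stays silent if $\xi_i>u_M$. The *ideal* rank mapping selects the smallest rank among the pairs with $W_i>0$.

For a rank mapping, let $\pi(u)=(1-u_m)^{N-1}$ on $(u_{m-1},u_m]$ and $\pi(u)=0$ for $u>u_M$. Its *profile* is $\Phi(a)=\int_0^a\pi(u)\,du$. The ideal mapping has $\pi(u)=(1-u)^{N-1}$ and profile
$$\Phi_\infty(a)=\frac{1-(1-a)^N}{N}.$$
Every profile is concave, nondecreasing and positive on $(0,1]$, and satisfies $a\Phi(1)\le\Phi(a)\le a$. For $0\le a\le p_i$,
$$\Phi(a)\le\mathbb P(J_i=1,\ \xi_i\le a)\le\Phi(a)+\sum_j(1-p_j).\tag{5}$$
To see this, note that $\Phi(a)$ would be the exact probability if the signs of the weights were ignored. Abstentions by other pairs can only help pair $i$, and one occurs with probability at most $\sum_j(1-p_j)$.

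### D. Efficiency

**Definition 2.** The *efficiency* of a scheduler on a network is
$$\liminf_{V\to\infty}\ \liminf_{T\to\infty}\ \exp\Big\{\frac1N\Big(\sum_iU(\bar x_i(T))-U^*\Big)\Big\}.$$
Its *worst-case efficiency* is the infimum over all channel laws, $\gamma$ and $A_{\max}$ allowed above, with $N$ fixed.

Thus efficiency $\eta$ means a utility loss of $\log(1/\eta)$ per pair. We do not charge for the duration of contention. If contention takes a fraction $M\tau<1$ of the slot, one can use $(1-M\tau)R_i$ in the queues and weights. Our lower bounds then hold after multiplication by $1-M\tau$, because
$$U(x/d)\ge U(x)-\log d\qquad(d\ge1).\tag{6}$$

## IV. Performance Analysis of Uniform Mapping

We first turn a comparison of ranks into a utility guarantee. The centralized policy in the next lemma is evaluated on the same channel states as the distributed scheduler.

**Lemma 1.** *Consider a scheduler that selects only positive weights. Fix a centralized policy with $y_i=\mathbb E[I_iR_i]$, $\gamma_i=\mathbb E[I_iG_i]$ and $\sum_i\gamma_i\le\gamma$. Suppose that for each value of the queues there are numbers $d_i\ge1$ with $\prod_id_i\le D$ and*
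$$\mathbb P(I_i=1,\ \xi_i\le a)\le d_i\,\mathbb P(J_i=1,\ \xi_i\le a),\qquad0<a\le p_i .\tag{7}$$
*With local budgets, suppose also that $d_i\ge N\gamma_i/\gamma$. Then, for every $T$,*
$$\sum_iU(\bar x_i(T))\ge\sum_iU(y_i)-\log D-\frac BV,$$
*where $B=\frac12\big(NA_{\max}^2+\gamma^2+\sum_i\mathbb E[R_i^2+G_i^2]\big)$. Moreover, the long-run expected interference per slot is at most $\gamma$. With local budgets, it is at most $\gamma/N$ for each pair.*

*Proof:* See Appendix A. ∎

Taking $I\equiv0$ and $d_i=1$ shows that every mapping in Definition 1 respects the interference budget.

**Theorem 1.** *As $N\to\infty$, the following hold for CADS with uniform mapping.*

*(i) Its worst-case efficiency is $(e+o(1))(\log N)/N$, uniformly in $M\ge N$. The upper bound holds for every $M$.*

*(ii) Restrict attention to networks with $R_i=Kh_i$, in which each $G_i$ is either $g_i$ or identically zero. Here $K>0$, and all $h_i,g_i$ are independent exponentials of mean one. The infimum of the efficiency over these networks is $O(N^{-1/2}\log^{3/2}N)$, for every $M$.*

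*Proof:* See Appendix B. ∎

A pair close to the AP may have a positive weight only rarely. Uniform mapping spreads these rare opportunities over all mini-slots, so the pair loses most of them to pairs that always contend. A rank mapping places them in the earliest mini-slots.

## V. Performance Analysis of Rank Mapping

### A. Exact Worst-Case Efficiency

For a profile $\Phi$, define
$$\rho_k=\sup_{0<a<1}\frac{a(1-a)^k}{\Phi(a)},\qquad k=0,1,\ldots,N-1 .$$
The bounds on $\Phi$ give $1\le\rho_k\le1/\Phi(1)$. The main step is the following inequality.

**Lemma 2.** *Let $E_1,\ldots,E_n$, with $n\le N$, be independent events of probabilities $a_i>0$. Let $E_i'\subseteq E_i$ be pairwise disjoint events of probabilities $\sigma_i$. Then*
$$\prod_{i=1}^n\frac{\sigma_i}{\Phi(a_i)}\le\prod_{k=0}^{n-1}\rho_k .$$

**Theorem 2.** *Every rank mapping, including the ideal one, has worst-case efficiency exactly*
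$$(\rho_0\rho_1\cdots\rho_{N-1})^{-1/N}.$$
*For every network and all $V$ and $T$, it satisfies*
$$\sum_iU(\bar x_i(T))\ge U^*-\sum_{k=0}^{N-1}\log\rho_k-\frac BV .$$

*Proof:* Lemma 2 and Theorem 2 are proved in Appendix C. ∎

The extremal networks cause no interference. Thus a shared interference constraint does not worsen the guarantee of a rank mapping.

### B. The Universal Constant

Let $\kappa_N$ be the worst-case efficiency of the ideal rank mapping.

**Theorem 3.** *Let $\kappa=e^{1/4+\gamma_{\mathrm E}/2}/\sqrt{2\pi}$.*

*(i) We have $\kappa_N\ge\kappa$ for all $N$, and $\kappa_N\to\kappa$.*

*(ii) The thresholds $u_m=1-\big(1-\frac m{M+1}\big)^{2/N}$ give worst-case efficiency at least $\big(1-\frac4{M+1}\big)\kappa_N$.*

*(iii) Suppose a scheduler selects a pair by a fixed rule that sees only the current ranks and the signs of the weights. Its worst-case efficiency is at most $\kappa_N$, even if the rule is centralized, randomized or asymmetric.*

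*Proof:* See Appendix D. ∎

### C. Local Interference Budgets

The queue $Z$ depends on all transmissions and must be known to every pair. With local budgets, a pair needs only its own queues, its own channel and its law, and common design constants.

**Theorem 4.** *With local budgets, every rank mapping has worst-case efficiency exactly*
$$\Big(\max_{0\le j\le N}\ (N/j)^j\prod_{k=0}^{N-j-1}\rho_k\Big)^{-1/N},$$
*where $(N/0)^0$ and empty products equal one. This is at least $e^{-1/e}$ times the value in Theorem 2. For the ideal mapping, its infimum over $N$ and its limit both equal $\kappa e^{-1/e}=0.4732\ldots$*

*Proof:* See Appendix E. ∎

## VI. CDF Scheduling without an Interference Constraint

Now let $G_i=0$ and $\mathbb E R_i>0$. The classical CDF scheduler computes the ranks from the rates $R_i$ and always serves the smallest rank. Let $x_i=\mathbb E[J_iR_i]$ be its service rates. Define $s_0>0$ and $c^*$ by
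$$\int_{s_0}^\infty\frac1s\Big(\frac1s-\frac1{e^s-1}\Big)ds=1,\qquad c^*=\frac{s_0}{1-e^{-s_0}} .$$
The integrand is positive, integrable at infinity and not integrable at zero, so $s_0$ exists and is unique.

**Theorem 5.** *The classical CDF scheduler satisfies the following.*

*(i) For every $y\in\Lambda$, we have $(\prod_ix_i)^{1/N}\ge\kappa_N(\prod_iy_i)^{1/N}$. The constant $\kappa_N$ is best possible for each $N$.*

*(ii) If $cx\in\Lambda$, then $c\le c^*$. No smaller constant is valid for all $N$ and all independent rate laws.*

*Proof:* See Appendix F. ∎

## VII. Numerical Values

The following values are evaluations of the formulas above.

For $N=2$ and $N=3$, the ideal mapping has $\rho_0=N$ and all other $\rho_k=1$. Hence $\kappa_2=2^{-1/2}\approx0.707$ and $\kappa_3=3^{-1/3}\approx0.693$, already close to $\kappa$.

For $N=100$ and $M=200$, the thresholds of Theorem 3 guarantee efficiency at least $0.67$ on every network. For the same parameters, (9) below with $k=23$ shows that the worst-case efficiency of uniform mapping is less than $0.087$.

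Finally, $s_0\approx0.521$ and $c^*\approx1.283$. The CDF scheduler therefore always reaches at least about $78\%$ of the way to the boundary of $\Lambda$, along its own ray.

## VIII. Conclusion

For independent heterogeneous fading and logarithmic utility, the guarantee of rank contention depends on how the rank is formed. Conditioning on a positive weight makes the worst-case efficiency vanish with the network size. Ranking without this conditioning gives the sharp constant $\kappa$, and a number of mini-slots independent of $N$ suffices to approach it. These are worst-case statements over fading laws, and a particular network may perform much better. We have not determined the exact worst case for Rayleigh fading with Shannon rates.

## Appendix A: Proof of Lemma 1

Condition on the queues. Since only positive weights are selected, (4) and (7) give
$$\mathbb E[J_iW_i]=\int_0^\infty\mathbb P(J_i=1,\ W_i>w)\,dw\ge\frac{\mathbb E[I_iW_i^+]}{d_i}\ge\frac{Q_iy_i-Z\gamma_i}{d_i}.$$
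Let $L=\frac12(\sum_iQ_i^2+Z^2)$, and let $\Delta$ be its conditional expected increment. Squaring the queue recursions yields
$$\Delta\le B+\sum_iQ_iA_i-\sum_i\mathbb E[J_iW_i]-Z\gamma\le B+\sum_iQ_i\Big(A_i-\frac{y_i}{d_i}\Big),$$
where the last step uses $\sum_i\gamma_i/d_i\le\gamma$. With local budgets, take $L=\frac12\sum_i(Q_i^2+Z_i^2)$. The interference terms are then $Z_i(\gamma_i/d_i-\gamma/N)\le0$, so the same final bound holds.

The value $y_i/d_i\le A_{\max}$ is feasible in (1). Therefore $Q_i(A_i-y_i/d_i)\le V[U(A_i)-U(y_i/d_i)]$. By (6),
$$\Delta\le B+V\Big(\sum_iU(A_i)-\sum_iU(y_i)+\log D\Big).$$
Take expectations, sum over $t<T$ and apply Jensen's inequality:
$$0\le\mathbb E L(T)\le TB+TV\Big(\sum_iU(\bar x_i(T))-\sum_iU(y_i)+\log D\Big).$$
This proves the utility bound.

It also gives $\mathbb EL(T)=O(T)$, and hence $\mathbb EZ(T)=O(\sqrt T)$. The interference bound follows from $\sum_{t<T}\sum_iJ_iG_i\le T\gamma+Z(T)$. The argument for each $Z_i$ is identical. ∎

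## Appendix B: Proof of Theorem 1

**Lower bound in (i).** Fix the queues and a centralized policy that meets the budget. Put $\mu=\sum_jp_j$ and $\theta=1-1/M$.

Suppose $p_i>0$ and $\xi_i/p_i=v<\theta$. Then pair $i$ wins with probability
$$\prod_{j\ne i}\Big(1-p_j\frac{\lceil Mv\rceil}M\Big)\ge(\theta-v)^\mu,$$
because $1-pz\ge(1-z)^p$ for $p\in[0,1]$ and $z\in[0,1)$. For $0<a\le p_i$ and $b=a/p_i$, it follows that
$$\mathbb P(J_i=1,\ \xi_i\le a)\ge p_i\int_0^{\theta b}(\theta-v)^\mu dv=p_i\theta^{\mu+1}\frac{1-(1-b)^{\mu+1}}{\mu+1}\ge\frac{\theta^{\mu+1}a}{1+\mu a/p_i}.$$
The last step uses $(1-b)^\mu\le1/(1+\mu b)$.

Let $v_i=\mathbb P(I_i=1\mid W_i>0)$, with $v_i=0$ if $p_i=0$. The left side of (7) is at most $\min(a,p_iv_i)$. Thus (7) holds with $d_i=\theta^{-\mu-1}(1+\mu v_i)$.

We have $v_i\le1$ and $\sum_ip_iv_i\le1$. Splitting each logarithm with weights $1-p_i$ and $p_i$ gives
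$$\sum_i\log(1+\mu v_i)\le\sum_i\big[(1-p_i)\log(1+\mu)+p_i\mu v_i\big]\le(N-\mu)\log(1+\mu)+\mu .$$
For $M\ge N$, we also have $N\log(1/\theta)\le N/(M-1)\le2$. With $n=N+1$ and $z=1+\mu\in[1,n]$, we obtain
$$\sum_i\log d_i\le(n-z)\log z+3z .\tag{8}$$

If $z\le n/\log^2n$, the right side is at most $n(\log n-2\log\log n+o(1))$. Otherwise put $\lambda=\log n-2\log\log n-3$, which is positive for large $n$. The right side of (8) is then at most
$$n\log z-\lambda z\le n\log(n/\lambda)-n .$$
In both cases, $\sum_i\log d_i\le N[\log(N/\log N)-1+o(1)]$, uniformly in the network and the queues. Lemma 1 gives the lower bound.

**Upper bound in (i).** Let all $G_i=0$ and $1\le k<N$. Give $k$ pairs the constant rate $K$. Give each remaining pair rate $K$ with probability $\varepsilon$, and rate zero otherwise.

For $V>K$, (3) shows that the $k$ constant pairs contend in every slot $t\ge1$. Their values $\xi_i/p_i$ are independent and uniform. Hence any other pair, given that its weight is positive, wins with probability at most $1/(k+1)$. Its service rate is at most $K\varepsilon/(k+1)$. The constant pairs have total service rate at most $K$.

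A centralized policy can serve a nonconstant pair whenever one has rate $K$, and divide the other slots equally among the constant pairs. The respective rates are at least $(1-\varepsilon)^NK\varepsilon$ and $(1-\varepsilon)^NK/k$.

Apply (2), and apply the arithmetic-geometric mean inequality to the constant pairs. Letting $K\to\infty$ and then $\varepsilon\to0$ shows that the worst-case efficiency is at most
$$(k+1)^{-(N-k)/N}.\tag{9}$$
For $k=\lfloor N/\log N\rfloor$, this is $(e+o(1))(\log N)/N$.

**Part (ii).** Keep this value of $k$. Let $k$ *shielded* pairs have $G_i=0$, and let the other, *exposed*, pairs have $G_i=g_i$. Put $\gamma=(N-k)\varepsilon^2$.

Condition on queues for which every shielded pair has a positive backlog. An exposed pair with $Q_i=0$ does not transmit. For an exposed pair with $Q_i>0$, put $\omega=Z/(KQ_i)$ and $X=h_i-\omega g_i$. Then $W_i=KQ_iX$ and $p_i=1/(1+\omega)$.

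On $\{X>0\}$, the joint density of $(X,g_i)$ is $e^{-X}e^{-(1+\omega)g_i}$. Thus, given $X>0$, the variables $X$ and $g_i$ are independent exponentials with means $1$ and $p_i$. The decision $J_i$ depends on this pair's channel only through $X$.

Let $\eta=\mathbb P(J_i=1\mid X>0)$. As above, $\eta\le1/(k+1)$. The integral of a unit exponential over an event of probability $\eta$ is at most $\eta(1+\log(1/\eta))$. Since $h_i=X+\omega g_i$ and $\omega p_i\le1$,
$$\mathbb E[J_iG_i]=p_i^2\eta,\qquad\mathbb E[J_iR_i]\le Kp_i\eta\big(2+\log(1/\eta)\big).$$
The function $\sqrt\eta\,(2+\log(1/\eta))$, taken as zero at $\eta=0$, increases on $[0,1]$. Hence
$$\mathbb E[J_iR_i]\le Kc_k\sqrt{\mathbb E[J_iG_i]},\qquad c_k=\frac{2+\log(k+1)}{\sqrt{k+1}} .$$

By (3), some shielded queue is empty in slot $t\ge1$ with probability at most $ke^{-V/K}$. Average over the queues, the slots and the exposed pairs. By (2), Jensen's inequality and the interference bound of Lemma 1, the mean throughput of the exposed pairs is asymptotically at most $Kc_k\varepsilon+Kke^{-V/K}$. The shielded pairs have total service rate at most $KH$, where $H$ is the expected maximum of $k$ independent unit exponentials.

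Consider the centralized policy that serves the first exposed pair with $g_i\le\varepsilon$, and otherwise serves the best shielded pair. It meets the budget. It gives each exposed pair at least $K(1-e^{-\varepsilon})e^{-N\varepsilon}$, and each shielded pair at least $e^{-N\varepsilon}KH/k$.

Apply the arithmetic-geometric mean inequality within each group. Let $V\to\infty$, $K\to\infty$ and $\varepsilon\to0$, in that order. The infimum of the efficiency is at most $c_k^{1-k/N}$. Finally, $c_k=O(N^{-1/2}\log^{3/2}N)$ and $c_k^{-k/N}\le(k+1)^{k/(2N)}=O(1)$. ∎

## Appendix C: Proofs of Lemma 2 and Theorem 2

**Lemma 2.** We may assume all $\sigma_i>0$. We may also assume all $a_i<1$. Otherwise, intersect $E_i$ and $E_i'$ with a new independent event of probability $1-\varepsilon$ for each $i$, and let $\varepsilon\to0$ at the end.

Order the events so that $a_1\le\dots\le a_n$. Disjointness and independence give Border's inequalities
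$$S_k:=\sum_{i\le k}\sigma_i\le1-\prod_{i\le k}(1-a_i)<1 .\tag{10}$$
Define $a_k'=\sigma_k/(1-S_{k-1})\in(0,1)$, with $S_0=0$. Then $1-S_k=\prod_{i\le k}(1-a_i')$, and so
$$\prod_k\sigma_k=\prod_ka_k'(1-a_k')^{n-k}\le\prod_k\rho_{n-k}\,\Phi(a_k').$$
It remains to show that $\prod_k\Phi(a_k')\le\prod_k\Phi(a_k)$.

Put $b_i=-\log(1-a_i)$ and $b_i'=-\log(1-a_i')$. By (10), $\sum_{i\le k}(b_i'-b_i)\le0$ for every $k$. The function $f(b)=\log\Phi(1-e^{-b})$ is concave and nondecreasing on $(0,\infty)$. Its right derivatives $\lambda_i$ at $b_i$ therefore satisfy $\lambda_1\ge\dots\ge\lambda_n\ge\lambda_{n+1}:=0$. Concavity and summation by parts give
$$\sum_i[f(b_i')-f(b_i)]\le\sum_i\lambda_i(b_i'-b_i)=\sum_k(\lambda_k-\lambda_{k+1})\sum_{i\le k}(b_i'-b_i)\le0 .\qquad∎$$

**Lower bound in Theorem 2.** Fix the queues and a centralized policy that meets the budget. Put
$$d_i=\max\Big\{1,\ \sup_{0<a\le1}\frac{\mathbb P(I_i=1,\ \xi_i\le a)}{\Phi(a)}\Big\}.\tag{11}$$
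By (5), these numbers satisfy (7).

For any choice of the $a_i$, the events $\{\xi_i\le a_i\}$ are independent, and their subevents $\{I_i=1,\ \xi_i\le a_i\}$ are disjoint. Let $\mathcal S$ be any set of pairs. Apply Lemma 2 to the members of $\mathcal S$ with $d_i>1$, and take suprema over their $a_i$. Since every $\rho_k\ge1$,
$$\prod_{i\in\mathcal S}d_i\le\prod_{k=0}^{|\mathcal S|-1}\rho_k .\tag{12}$$
Lemma 1 now applies with $D=\prod_{k<N}\rho_k$. Taking the supremum over centralized policies gives the stated utility bound.

**Upper bound in Theorem 2.** Choose $a_1,\ldots,a_N\in(0,1)$ and $K>1$. Consider the network
$$G_i=0,\qquad\mathbb P(R_i=K)=a_i,\qquad\mathbb P(R_i=1)=1-a_i .\tag{13}$$
For $V>K$ and $t\ge1$, all weights are positive by (3). By (4), $\{R_i=K\}=\{\xi_i\le a_i\}$. Hence (2) and (5) give $\limsup_T\bar x_i(T)\le K\Phi(a_i)+1$.

A centralized policy can serve the pair of lowest index with rate $K$. This gives pair $i$ the rate $Ka_i\prod_{l<i}(1-a_l)$. Letting $K\to\infty$, the $N$th power of the worst-case efficiency is at most
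$$\prod_{i=1}^N\frac{\Phi(a_i)}{a_i(1-a_i)^{N-i}} .\tag{14}$$
The infimum of the $i$th factor over $a_i$ is $1/\rho_{N-i}$. ∎

## Appendix D: Proof of Theorem 3

**Part (i).** For $s,v>0$, define
$$\psi(s)=\log\frac s{1-e^{-s}},\qquad\ell(v)=\sup_{s>0}\,[\psi(s)-vs].$$
We have $\psi(0+)=0$ and
$$\psi'(s)=\frac1s-\frac1{e^s-1},\qquad\psi''(s)=-\frac1{s^2}+\frac1{4\sinh^2(s/2)}<0 .$$
Thus $\psi'$ decreases from $1/2$ to $0$, and $\ell(v)=\int_0^\infty(\psi'(s)-v)^+ds$. In particular, $\ell$ is nonnegative and nonincreasing, it vanishes for $v\ge1/2$, and
$$\int_0^1\ell(v)\,dv=\frac12\int_0^\infty\psi'(s)^2ds .\tag{15}$$

Put $\delta=1/N$. We claim that, for the ideal profile,
$$\ell((k+1)\delta)\le\log\rho_k\le\frac1\delta\int_{k\delta}^{(k+1)\delta}\ell(v)\,dv .\tag{16}$$
Write $1-a=e^{-\delta s}$. Then
$$\log\frac{a(1-a)^k}{\Phi_\infty(a)}=\log\frac a\delta-k\delta s-\log(1-e^{-s}).\tag{17}$$
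The lower bound in (16) follows from $a\ge\delta se^{-\delta s}$.

For the upper bound, let $\phi(x)=1/(x+\delta(1-a)/a)$ on $[0,\delta]$. Its mean on this interval is $s$. Since $(x\log\phi)'=\log\phi-x\phi$, the mean of $\log\phi-x\phi$ is $\log\phi(\delta)=\log(a/\delta)$. Using $\phi(x)$ in the supremum that defines $\ell(k\delta+x)$, we get
$$\frac1\delta\int_0^\delta\ell(k\delta+x)\,dx\ge\log\frac a\delta-k\delta s-\frac1\delta\int_0^\delta\log(1-e^{-\phi(x)})\,dx .$$
The function $\log(1-e^{-s})$ is concave. By Jensen's inequality, the right side is at least (17). This proves (16).

Summing (16) over $k$ and using Theorem 2 gives
$$\int_{1/N}^1\ell\le-\log\kappa_N\le\int_0^1\ell .\tag{18}$$

The integral in (15) is classical, and we include its evaluation. Let $b(s)=1/(e^s-1)$. Since $b^2=-b'-b$, as $\varepsilon\to0$,
$$\int_\varepsilon^\infty b^2\,ds=\frac1\varepsilon-\frac12+\log\varepsilon+o(1).$$
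The identity $\Gamma(z)\zeta(z)=\int_0^\infty s^{z-1}b(s)\,ds$, valid for $\operatorname{Re}z>1$, continues meromorphically to $\operatorname{Re}z>-1$ as
$$\Gamma(z)\zeta(z)=\int_0^\varepsilon s^{z-1}\Big(b-\frac1s+\frac12\Big)ds+\frac{\varepsilon^{z-1}}{z-1}-\frac{\varepsilon^z}{2z}+\int_\varepsilon^\infty s^{z-1}b\,ds .$$
Compare constant terms at $z=0$, using $\Gamma(z)=1/z-\gamma_{\mathrm E}+O(z)$ and $\zeta(z)=-\frac12-\frac z2\log2\pi+O(z^2)$. This gives
$$\int_\varepsilon^\infty\frac{b(s)}s\,ds=\frac1\varepsilon+\frac12\log\varepsilon+\frac{\gamma_{\mathrm E}-\log2\pi}2+o(1).$$
Expanding $\psi'^2=(1/s-b)^2$, we obtain $\int_0^\infty\psi'^2=\log2\pi-\gamma_{\mathrm E}-\frac12$. Hence $\int_0^1\ell=-\log\kappa$, and (18) proves (i).

**Part (ii).** Put $u_{M+1}=1$ and $q_m=(1-u_m)^N=(1-m/(M+1))^2$. The ratios $r_m=q_m/q_{m-1}$ decrease in $m$, and $r_{M+1}=0$. On $(u_{m-1},u_m]$ we have $\pi(u)\ge r_m(1-u)^{N-1}$.

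The average of a nonincreasing function over $[0,a]$, with respect to $d\Phi_\infty$, is at least its average over $[0,1]$. Therefore
$$\frac{\Phi(a)}{\Phi_\infty(a)}\ge\sum_{m=1}^{M+1}(q_{m-1}-q_m)r_m=1-\frac1{(M+1)^2}\sum_{j=1}^{M+1}\frac{(2j-1)^2}{j^2}\ge1-\frac4{M+1}.$$
Theorem 2 gives the claim.

**Part (iii).** In the networks (13), all weights are positive for $V>K$ and $t\ge1$. The functions $\Phi_i(a)=\mathbb P(J_i=1,\ \xi_i\le a)$ then depend only on the rule. Since at most one pair is selected, $\sum_i\Phi_i(a)\le N\Phi_\infty(a)$.

Assign the parameter $a_j$ to pair $\varpi(j)$, where $\varpi$ is a permutation. The geometric mean of $\prod_j\Phi_{\varpi(j)}(a_j)$ over all permutations is
$$\prod_j\Big(\prod_i\Phi_i(a_j)\Big)^{1/N}\le\prod_j\Phi_\infty(a_j).$$
Some assignment has a product no larger than this. For that assignment, the argument leading to (14) applies with $\Phi_\infty$ in place of $\Phi$. ∎

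## Appendix E: Proof of Theorem 4

**Lower bound.** Take $d_i$ from (11), and apply Lemma 1 with $d_i'=\max\{d_i,N\gamma_i/\gamma\}$. Let $j$ be the number of pairs with $d_i'>d_i$. Their factors $d_i'$ sum to at most $N$, so their product is at most $(N/j)^j$. By (12), the product of the remaining factors is at most $\prod_{k<N-j}\rho_k$.

**Upper bound.** The networks (13) cover $j=0$. For $j\ge1$, take $N-j$ pairs as in (13). Give each of the other $j$ pairs the state $(R,G)=(K,1)$ with probability $\varepsilon$, and the state $(1,0)$ otherwise. Put $\gamma=j\varepsilon$.

A centralized policy can serve one of the last $j$ pairs whenever one is in state $(K,1)$, and otherwise use the priority rule of Appendix C. This meets the budget. It gives each of the last $j$ pairs at least $(1-\varepsilon)^NK\varepsilon$. It gives pair $i\le N-j$ at least $(1-\varepsilon)^NKa_i\prod_{l<i}(1-a_l)$.

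Under local budgets, Lemma 1 limits the interference of each of the last $j$ pairs to $j\varepsilon/N$. Its throughput is therefore asymptotically at most $Kj\varepsilon/N+1$. For $V>K$ and $t\ge1$, (3) gives $p_i\ge1-\varepsilon$ for all pairs, and $p_i=1$ for $i\le N-j$. By (5), the service rate of pair $i\le N-j$ is at most $K(\Phi(a_i)+N\varepsilon)+1$.

Let $K\to\infty$, then $\varepsilon\to0$, and optimize the $a_i$. The $N$th power of the worst-case efficiency is at most $(j/N)^j\prod_{k<N-j}\rho_k^{-1}$, as required.

**The constant.** We have $(N/j)^{j/N}\le e^{1/e}$ for all $j$. For $j=\lfloor N/e\rfloor$, the left side tends to $e^{1/e}$. With this $j$, the factors $\rho_k$ omitted from the product have $k\ge N/2$. For the ideal mapping they equal one, by (16). Theorem 3(i) completes the proof. ∎

## Appendix F: Proof of Theorem 5

**Part (i).** For the CDF scheduler, $\mathbb P(J_i=1,\ \xi_i\le a)=\Phi_\infty(a)$. Let the policy $I$ support $y\in\Lambda$. Integrating over the level sets of $R_i$, as in Appendix A, gives
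$$y_i\le x_i\sup_{0<a<1}\frac{\mathbb P(I_i=1,\ \xi_i\le a)}{\Phi_\infty(a)} .\tag{19}$$
The endpoint $a=1$ can be omitted by continuity. Lemma 2 now proves the inequality. For Bernoulli rates with parameters $a_i$, the priority rule gives the ratio (14), which proves sharpness.

**Bound in (ii).** Suppose $c_1x\in\Lambda$, and take any $c$ with $1<c<c_1$. By (19), there are $a_i\in(0,1)$ with $\mathbb P(I_i=1,\ \xi_i\le a_i)\ge c\,\Phi_\infty(a_i)$. Write $1-a_i=e^{-s_i/N}$ and order the pairs so that $s_1\le\dots\le s_N$. By (10),
$$Y_k:=\frac cN\sum_{i\le k}(1-e^{-s_i})\le1-\exp\Big(-\frac1N\sum_{i\le k}s_i\Big).$$
Put $Y_0=0$. Define the nondecreasing step function $r(y)=e^{\psi(s_i)}$ on $(Y_{i-1},Y_i]$, and let $\tilde r(y)=c/(1-y)$. For every $k$,
$$\int_0^{Y_k}r=\frac cN\sum_{i\le k}s_i\ge-c\log(1-Y_k)=\int_0^{Y_k}\tilde r .\tag{20}$$

Define $F$ on $(1,\infty)$ by $F(e^{\psi(s)})=1/(1-e^{-s})$. Its inverse is
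$$z\mapsto z\log\frac z{z-1}=\sum_{j\ge0}\frac{z^{-j}}{j+1},$$
which is convex and decreasing. Hence $F$ is convex and decreasing, and $F(\tilde r)-F(r)\ge-F'(r)(r-\tilde r)$.

The step function $-F'(r(y))$ is nonnegative and nonincreasing. By (20) and summation by parts, the integral of $-F'(r)(r-\tilde r)$ over $[0,Y_N]$ is nonnegative. Consequently,
$$c=\int_0^{Y_N}F(r)\,dy\le\int_0^1F\Big(\frac c{1-y}\Big)dy=c\int_{\hat s}^\infty\frac{\psi'(s)}s\,ds .$$
Here $\hat s$ is defined by $e^{\psi(\hat s)}=c$, and the last step is the substitution $c/(1-y)=e^{\psi(s)}$. It follows that $\hat s\le s_0$, so $c\le c^*$. Letting $c\uparrow c_1$ proves the bound.

**Sharpness in (ii).** Fix $0<s'<s_0$. Define $s(v)$ for $v\in[0,1]$ by
$$\int_{s'}^{s(v)}\frac{\psi'(u)}u\,du=v .$$
Since $s'<s_0$, this function is well defined, increasing and bounded. Differentiation gives $\psi(s(v))=\psi(s')+\int_0^vs$.

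Put $s_i=s((i-1)/N)$, and let $R_i$ be Bernoulli with parameter $1-e^{-s_i/N}$. Let $y$ be the rate vector of the priority rule. Then
$$\log\frac{y_i}{x_i}=\psi(s_i)-\psi(s_i/N)-\frac1N\sum_{j<i}s_j\ge\psi(s')-\psi\big(s(1)/N\big),$$
because a left Riemann sum of an increasing function is at most its integral. Letting $N\to\infty$ and then $s'\uparrow s_0$ shows that $\min_iy_i/x_i$ can be made arbitrarily close to $c^*$. ∎
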